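\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal{U}}

\title{A short proof of the convergence estimate\\
for the steepest descent of a supply-chain input flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Apice, Manzo and Piccoli optimize the piecewise constant inflow of a PDE-ODE
supply chain by moving its discontinuities on a grid. Their main theorem states
that, if the discontinuities are constant in number and converge, then the
controls converge in $L^1$, and at the limit the gradient of the cost for shifts
of one time step is at most of the order of the mesh size.

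We give an elementary proof, under their assumption that the processors start at
or below capacity. It rests on one differential inequality for a single queue,
and needs neither Wave Front Tracking approximations nor any error estimate for
the scheme. For each gradient component the constant is explicit and depends on
fewer data than before. When all discontinuities move at once, the bound on the
total variation of the controls enters the constant. Two examples show that this
dependence is necessary, and that the estimate is false for shifts of unit size.
\end{abstract}

\section{Introduction}

Continuous models describe a production line through densities and flows of
parts. In the model of G\"ottlich, Herty and Klar \cite{GHK}, a conservation law
transports the parts along each processor, and an ordinary differential equation
governs the queue that feeds it. Existence, uniqueness and Lipschitz dependence
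on the initial data were obtained in \cite{HKP} by Wave Front Tracking (briefly
WFT). An Upwind-Euler (briefly UE) scheme was analysed in \cite{CPR}, and closed
formulas for the solutions were given in \cite{HFY}.

Here the control is the flow entering the chain. The cost $J$ penalizes the
queues and the deviation of the outflow from a target. Existence of optimal
controls and the sensitivity of $J$ to switching times were studied in
\cite{DMP12}, by means of the generalized tangent vectors of \cite{BM}. D'Apice,
Manzo and Piccoli \cite{DMP} then introduced a steepest descent method acting on
the switching times. Their main result, \cite[Theorem 4]{DMP},%
\footnote{Numbered references to \cite{DMP} follow the arXiv version.}
concerns a run of this method on a mesh of size $2^{-\nu}\Delta x$. If the
switching times are constant in number and converge, then the controls converge
to an admissible $\bar u$, and
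\begin{equation}\label{eq:goal}
\nabla_\xi J(\bar u)\le K_2\,2^{-\nu}\Delta x
\end{equation}
for shifts $\xi_k=\pm\Delta t$ of one time step.

The only proof we know of is the original one. It propagates tangent vectors
along both WFT and UE solutions, measures their distance by a second family of
tangent vectors, and converts this distance into an error on the gradient. It
also imports interaction estimates from \cite{CPR}, and bounds on total variation
and tangent vectors from \cite{HKP}.

The aim of this note is to prove the theorem without these tools. The idea is
simple. Of two copies of a queue, the longer one is nonempty, so it releases
parts at full rate and hence at least as fast as the other. Therefore a queue
cannot increase the $L^1$ distance between two flows. Neither can a processor,
which only delays them. Thus $J$ is Lipschitz continuous in $L^1$. Shifting a
discontinuity by $\Delta t$ changes the control by at most a constant times
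$\Delta t$ in $L^1$, and \eqref{eq:goal} follows.

The contraction principle is not new. It is the integrated counterpart of the
decay of tangent vector norms proved in \cite{HKP}. The sign argument by which we
obtain it is the classical one of Kru\v{z}kov \cite{K}; see \cite{CLS} for flow
networks with Lipschitz dynamics. Our contribution is to observe that this
argument, applied directly to the queue equation, is enough for \eqref{eq:goal}.

The proof also clarifies the scope of the theorem. First, \eqref{eq:goal} holds
for each component of the gradient with a constant depending only on data allowed
in \cite{DMP}. For a simultaneous shift of all discontinuities, the bound $C$ on
the total variation of the controls must be added to those data, and we show that
the statement is false otherwise. Second, \eqref{eq:goal} holds at every
admissible piecewise constant control, so it does not certify that $\bar u$ is
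nearly stationary. No other proof can give more in this direction: under the
hypotheses of \cite{DMP}, the same estimate for shifts of unit size is false.

Section~\ref{sec:model} sets up the control problem. Section~\ref{sec:dep} proves
the contraction estimate and checks that $\nabla_\xi J$ exists.
Section~\ref{sec:sd} recalls the descent method, and Section~\ref{sec:conv}
proves the theorem. The two counterexamples, which are not part of the proof, are
in Section~\ref{sec:tests}.

\section{The optimal control problem}\label{sec:model}

The chain has processors $I_j=[a_j,b_j]$, $j=1,\dots,P$. The $j$-th one has
length $L_j$, velocity $v_j>0$, maximal rate $\mu_j>0$ and processing time
$T_j=L_j/v_j$. For $j\ge2$ it is preceded by a queue $q_j$. Write $f_{j,inc}$ and
$f_{j,out}$ for the fluxes at $a_j$ and $b_j$. Given initial data
$\rho_{j,0}\ge0$, $q_{j,0}\ge0$ and a measurable control
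$u:[0,T]\to[0,\mu_1]$, the model consists of $f_{1,inc}=u$ and
\begin{gather}
\partial_t\rho_j+\partial_x\min\{\mu_j,v_j\rho_j\}=0,\qquad
v_j\rho_j(a_j,t)=f_{j,inc}(t),\qquad j\ge1,\label{eq:pde}\\
\dot q_j=f_{j-1,out}-f_{j,inc},\qquad
f_{j,inc}=\begin{cases}\min\{f_{j-1,out},\mu_j\}&\text{if }q_j=0,\\
\mu_j&\text{if }q_j>0,\end{cases}\qquad j\ge2.\label{eq:ode}
\end{gather}
The $q_j$ are nonnegative Lipschitz functions, and \eqref{eq:ode} holds almost
everywhere. We assume throughout:
\begin{itemize}
\item[(H1)] $v_j\rho_{j,0}\le\mu_j$ for all $j$.
\end{itemize}
This is the hypothesis used in \cite{DMP} to make \eqref{eq:pde} linear. (It is
printed there without the factor $v_j$; see Remark~\ref{rem:H1}.) Since
$0\le f_{j,inc}\le\mu_j$, the density is transported with speed $v_j$, and
\begin{equation}\label{eq:delay}
f_{j,out}(t)=v_j\rho_j(b_j,t)=
\begin{cases}v_j\rho_{j,0}(b_j-v_jt)&\text{if }t<T_j,\\
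f_{j,inc}(t-T_j)&\text{if }t>T_j.\end{cases}
\end{equation}

\begin{remark}
Solutions are built from left to right, by \eqref{eq:delay} and the classical
reflection formula of Skorokhod (compare \cite{HFY}). Namely $q_j=X+R$, where
$X(t)=q_{j,0}+\int_0^t(f_{j-1,out}-\mu_j)$ and
$R(t)=\max_{0\le s\le t}\max\{0,-X(s)\}$. Indeed, $R$ is locally constant where
$q_j>0$. Almost everywhere on $\{q_j=0\}$ we have $\dot q_j=0$, and so
$f_{j-1,out}-\mu_j=-\dot R\le0$. In both cases \eqref{eq:ode} holds. Uniqueness
follows from Lemma~\ref{lem:queue} below.
\end{remark}

The cost is $J=J_1+J_2$, where
\[
J_1(u)=\sum_{j=2}^P\int_0^T\alpha_1\,q_j\,dt,\qquad
J_2(u)=\int_0^T\alpha_2\,(f_{P,out}-\psi)^2\,dt .
\]
The functions $\alpha_1,\alpha_2,\psi$ are nonnegative, $\alpha_1$ is integrable,
and $\alpha_2,\psi$ are Lipschitz. One minimizes $J$ over the set $\U_C$ of
controls with total variation $T.V.(u)\le C$.

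Let $\widetilde\U$ be the set of piecewise constant controls in $\U_C$. Such a
control has discontinuities $0<\tau_1<\dots<\tau_{\delta(u)}<T$ and successive
values $c_0,\dots,c_{\delta(u)}$.

\begin{definition}[see \cite{DMP}]
A tangent vector to $u\in\widetilde\U$ is an element
$\xi\in\mathbb R^{\delta(u)}$, with norm
$\|\xi\|=\sum_k|\xi_k|\,|c_k-c_{k-1}|$. For small $\eps\ge0$ put
\[
u_\eps=c_0+\sum_k(c_k-c_{k-1})\,\chi_{[\tau_k+\eps\xi_k,\,T]},
\qquad
\nabla_\xi J(u)=\lim_{\eps\to0^+}\frac{J(u_\eps)-J(u)}{\eps}.
\]
The $k$-th component of the gradient is $\nabla_{\xi_ke_k}J(u)$, the derivative
in which only $\tau_k$ moves.
\end{definition}

The triangle inequality gives
\begin{equation}\label{eq:shift}
\|u_\eps-u\|_{L^1}\le\eps\,\|\xi\| .
\end{equation}

\section{Dependence on the input flow}\label{sec:dep}

\subsection{A contraction estimate}

\begin{lemma}\label{lem:queue}
Let $q,\tilde q$ solve the queue equation \eqref{eq:ode} with the same maximal
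rate $\mu$ and the same initial value. Let $a,\tilde a$ be their arrival rates
and $d,\tilde d$ their departure rates. Then for all $t$
\[
|q(t)-\tilde q(t)|+\int_0^t|d-\tilde d|\le\int_0^t|a-\tilde a| .
\]
\end{lemma}

\begin{proof}
Put $w=q-\tilde q$. At almost every time, $w$ and $|w|$ are differentiable and
$\dot w=(a-\tilde a)-(d-\tilde d)$. We claim that at such a time
\[
\tfrac{d}{dt}|w|+|d-\tilde d|\le|a-\tilde a| .
\]
If $w>0$, then $q>0$ and $d=\mu\ge\tilde d$, so the left side equals
$a-\tilde a$. The case $w<0$ is symmetric. If $w=0$, then $|w|$ is at a minimum,
so $\frac{d}{dt}|w|=0$. This forces $\dot w=0$, that is,
$d-\tilde d=a-\tilde a$. Integrating the claim proves the lemma.
\end{proof}

Define
\begin{equation}\label{eq:Lambda}
\Lambda=\|\alpha_1\|_{L^1}+2\,\|\alpha_2\|_\infty\max\{\mu_P,\|\psi\|_\infty\}.
\end{equation}

\begin{proposition}\label{prop:lip}
Assume (H1). Any two controls $u,\tilde u$ satisfy
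$|J(u)-J(\tilde u)|\le\Lambda\,\|u-\tilde u\|_{L^1}$.
\end{proposition}

\begin{proof}
The two solutions have the same initial data, so \eqref{eq:delay} gives
\begin{equation}\label{eq:proc}
D_j(t):=\int_0^t|f_{j,out}-\tilde f_{j,out}|
\le\int_0^t|f_{j,inc}-\tilde f_{j,inc}| .
\end{equation}
Thus $D_1\le\|u-\tilde u\|_{L^1}$, and Lemma~\ref{lem:queue} yields
$|q_j-\tilde q_j|+D_j\le D_{j-1}$ for $j\ge2$. Summing over $j$,
\begin{equation}\label{eq:contr}
\sum_{j=2}^P|q_j(t)-\tilde q_j(t)|+D_P(t)\le\|u-\tilde u\|_{L^1},
\qquad 0\le t\le T.
\end{equation}
Hence $|J_1(u)-J_1(\tilde u)|\le\|\alpha_1\|_{L^1}\|u-\tilde u\|_{L^1}$.
On $[0,\mu_P]$ the map $y\mapsto(y-\psi(t))^2$ has Lipschitz constant at most
$2\max\{\mu_P,\|\psi\|_\infty\}$. Therefore
$|J_2(u)-J_2(\tilde u)|\le2\|\alpha_2\|_\infty\max\{\mu_P,\|\psi\|_\infty\}
D_P(T)$, and \eqref{eq:contr} concludes the proof.
\end{proof}

\subsection{Derivatives along tangent vectors}

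\begin{proposition}\label{prop:der}
Assume (H1). For every $u\in\widetilde\U$ and every tangent vector $\xi$, the
derivative $\nabla_\xi J(u)$ exists and $|\nabla_\xi J(u)|\le\Lambda\|\xi\|$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:lip} and \eqref{eq:shift}, the difference quotients are
bounded by $\Lambda\|\xi\|$ in absolute value. It only remains to see that they
have a limit.

Call a function of $\eps$ \emph{affine} if it is affine on some interval
$[0,\eps_0]$, $\eps_0>0$. The maximum and the minimum of two such functions are
again affine. Call a flow depending on $\eps$ \emph{regular} if there are affine
times $0\le s_0\le\dots\le s_m=T$, with $s_0$ constant, such that the flow is
independent of $\eps$ on $(0,s_0)$ and equals a fixed constant $\gamma_i$ on each
$(s_{i-1},s_i)$.

The input $u_\eps$ is regular. By \eqref{eq:delay} a processor preserves
regularity, with new times $\min\{s_i+T_j,T\}$. So does a queue. Up to time
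$s_0$, its content and departures are independent of $\eps$ by
Lemma~\ref{lem:queue}. On $[s_{i-1},s_i]$ its content is
\[
q(t)=\max\{0,\;q(s_{i-1})+(\gamma_i-\mu)(t-s_{i-1})\},
\]
so each $q(s_i)$ is affine, by induction on $i$. If $\gamma_i\ge\mu$, the
departure rate on this interval is $\mu$. Otherwise it is $\mu$ until the affine
time $\min\{s_i,\,s_{i-1}+q(s_{i-1})/(\mu-\gamma_i)\}$, and $\gamma_i$
afterwards. Thus all flows in the chain are regular.

Consequently $J_2(u_\eps)$ is a constant plus finitely many integrals of the
continuous functions $\alpha_2(\gamma_i-\psi)^2$ between affine limits. It
therefore has a right derivative at $\eps=0$. For fixed $t$, the integral of a
regular flow over $[0,t]$ is affine, and hence so is $q_j(t)$. Its difference
quotients are bounded by $\|\xi\|$, by \eqref{eq:contr} and \eqref{eq:shift}.
Dominated convergence now gives the right derivative of $J_1(u_\eps)$.
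\end{proof}

For directional derivatives of reflection maps in much greater generality, see
\cite{MR}.

\begin{remark}\label{rem:H1}
The condition $\rho_{j,0}\le\mu_j$ printed in \cite{DMP} implies (H1) if all
$v_j\le1$. Otherwise the flux $f(\rho)=\min\{\mu_j,v_j\rho\}$ need not be linear
on the range of the data, but the bound on difference quotients persists for
entropy solutions of bounded variation, with $f_{j,inc}$ and $f_{j,out}$ the
traces of the flux. Indeed, two entropy solutions satisfy Kru\v{z}kov's
inequality \cite{K}, \cite[Chapter 6]{B}:
\[
\partial_t|\rho-\tilde\rho|+\partial_x\big[\operatorname{sgn}(\rho-\tilde\rho)
(f(\rho)-f(\tilde\rho))\big]\le0
\]
in the sense of distributions. As $f$ is nondecreasing, the bracket equals
$|f(\rho)-f(\tilde\rho)|$. Integration over $I_j\times(0,t)$ gives
\eqref{eq:proc}, which is the only place where the proof of
Proposition~\ref{prop:lip} uses (H1).
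\end{remark}

\section{The Upwind-Euler steepest descent}\label{sec:sd}

The scheme of \cite[Sections 4 and 5]{DMP} is defined for $\rho_{j,0}$ of bounded
variation, under the assumption:
\begin{itemize}
\item[(H2)] All the lengths $L_j$ are integer multiples of one number $\Delta x$.
\end{itemize}
For $\nu\in\mathbb N$, the space mesh is $\Delta x_\nu=2^{-\nu}\Delta x$ and the
time mesh on $I_j$ is $\Delta x_\nu/v_j$. The initial densities are sampled as
$\rho_{j,0}((a_j+i\Delta x_\nu)+)$. The discontinuities of the controls lie on
the time grid of $I_1$, and each shift is one step of that grid, with either sign
\cite[(18)]{DMP}:
\begin{equation}\label{eq:xi}
\xi_k=\pm\Delta t,\qquad \Delta t=\frac{2^{-\nu}\Delta x}{v_1}.
\end{equation}
Starting from such a control $u_{\nu,0}\in\widetilde\U$, the method produces
controls $u_{\nu,\theta}$, $\theta\in\mathbb N$. It keeps the values $c_k$ and
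updates the discontinuities by
\begin{equation}\label{eq:sd}
\tau_k^{\nu,\theta+1}=\tau_k^{\nu,\theta}
+\Big\lfloor\frac{h_\theta\,Y_k^\theta}{\Delta t}\Big\rfloor\Delta t .
\end{equation}
Here $h_\theta>0$ is a step size, and $Y_k^\theta$ is the UE substitute for the
$k$-th component of the gradient at $u_{\nu,\theta}$. The next section is valid
for arbitrary real numbers $Y_k^\theta$, so we do not reproduce their definition.

\section{Convergence and gradient estimate}\label{sec:conv}

We can now prove \cite[Theorem 4]{DMP}.

\begin{theorem}\label{th:main}
In the setting of Section~\ref{sec:sd}, assume (H1) and fix $\nu$. Suppose that
$\delta(u_{\nu,\theta})=\bar\delta$ for all $\theta$, and that
$\tau_k^{\nu,\theta}\to\bar\tau_k$ for each $k$ as $\theta\to+\infty$. Then
$u_{\nu,\theta}$ converges strongly in $L^1$ to some
$\bar u\in\widetilde\U\subset\U_C$. For every $\xi$ as in \eqref{eq:xi}, each
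component of the gradient satisfies
\begin{equation}\label{eq:comp}
|\nabla_{\xi_ke_k}J(\bar u)|\le K_2\,2^{-\nu}\Delta x,\qquad
K_2=\frac{\Lambda\mu_1}{v_1},
\end{equation}
and the derivative for the simultaneous shift of all discontinuities satisfies
\begin{equation}\label{eq:all}
|\nabla_\xi J(\bar u)|\le K_2'\,2^{-\nu}\Delta x,\qquad
K_2'=\frac{\Lambda C}{v_1},
\end{equation}
where $\Lambda$ is given by \eqref{eq:Lambda}.
\end{theorem}

\begin{proof}
By \eqref{eq:sd}, each sequence $\tau_k^{\nu,\theta}$ lies in
$\Delta t\,\mathbb Z$. Being convergent, it is eventually constant. The values
$c_k$ do not change, so for large $\theta$ the control $u_{\nu,\theta}$ equals a
fixed $\bar u$, and $T.V.(\bar u)=\sum_k|c_k-c_{k-1}|=T.V.(u_{\nu,0})\le C$. Now
apply Proposition~\ref{prop:der}, noting that $\|\xi_ke_k\|\le\mu_1\Delta t$ and
$\|\xi\|\le C\Delta t$.
\end{proof}

\begin{remark}\label{rem:data}
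In \cite{DMP} the constant may depend on $\|\alpha_1\|_{L^1}$, on the sup norms
and Lipschitz constants of $\alpha_2$ and $\psi$, and on all $v_j$, $\mu_j$ and
$T.V.(\rho_{j,0})$. Our $K_2$ uses only $\|\alpha_1\|_{L^1}$,
$\|\alpha_2\|_\infty$, $\|\psi\|_\infty$, $v_1$, $\mu_1$ and $\mu_P$. The
hypothesis $h_\theta\ge\bar h>0$ made there is not needed. The intermediate
comparison of WFT and UE tangent vectors and gradients
\cite[Theorem 3 and Proposition 2]{DMP} is neither used nor reproved here.
\end{remark}

\begin{remark}\label{rem:norm}
Our $\nabla_\xi J$ is positively homogeneous of degree one in $\xi$. This agrees
with the gradient formula \cite[(9)]{DMP}, with the size of the tangent vectors
in \cite[(28)]{DMP}, and with the proof of Theorem 4 there. One line in the proof
of \cite[Proposition 1]{DMP} also divides by $|\xi|$. Case b) below shows that
the theorem is false with that normalization.
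\end{remark}

\section{Two test cases}\label{sec:tests}

In both cases $P=2$, $I_1=[0,1]$, $I_2=[1,2]$, $v_1=v_2=\mu_2=1$,
$\rho_{2,0}=0$, $\psi=0$ and $\Delta x=1$. Both processors then have the grid
times $t^n=n\Delta t$, with $\Delta t=2^{-\nu}$. We use two features of the
definition of $Y_k^\theta$ in \cite[Section 4.2]{DMP}.
\begin{itemize}
\item[(F1)] $Y_k^\theta$ is a finite sum. Each term coming from $J_1$ has a
factor $\alpha_1(t^n)$. Each term coming from $J_2$ has as factors a value of
$\alpha_2$ and a numerical wave shift on $I_P$.
\item[(F2)] The numerical wave shifts on $I_2$ start from zero, and remain zero
as long as the numerical queue $q_2^n$ is positive (rule a.2 there).
\end{itemize}
In both cases all $Y_k^\theta$ will vanish. Then $u_{\nu,\theta}=u_{\nu,0}=\bar u$
for any step sizes, for instance $h_\theta\equiv1$, and all hypotheses of
\cite[Theorem 4]{DMP} hold.

\paragraph{Case a) The constants are attained, and $C$ is needed in
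\eqref{eq:all}.}
Take $T=3$, $\mu_1=1$, $\rho_{1,0}=0$, $q_{2,0}=4$, $\alpha_2=0$ and
\[
\alpha_1(t)=\big(1-\cos(2\pi t/\Delta t)\big)\,\chi_{[2,3]}(t).
\]
Then $\Lambda=\|\alpha_1\|_{L^1}=1$. Since $\alpha_1(t^n)=0$ for all $n$, (F1)
gives $Y_k^\theta=0$. Let $C<2^\nu$ be a positive integer, and let $u_{\nu,0}$
switch between $0$ and $1$ at $C$ grid times in $(0,1)$.

For any control $u$ the queue never empties, so $q_2(t)=4-t+\int_0^{t-1}u$ on
$[2,3]$. Hence
\[
\nabla_\xi J(\bar u)=-\sum_k\xi_k\,(c_k-c_{k-1}).
\]
For $\xi_k=-(c_k-c_{k-1})\Delta t$, each component equals $\Delta t$ and
$\nabla_\xi J(\bar u)=C\Delta t$. So \eqref{eq:comp} and \eqref{eq:all} are
equalities. The quantities listed in Remark~\ref{rem:data} are the same for all
$C$ and $\nu$. No constant depending only on them can therefore replace $K_2'$.

\paragraph{Case b) The estimate fails for shifts of unit size.}
Take the following data, which do not depend on $\nu$:
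\[
T=4,\quad C=1,\quad \mu_1=12,\quad \rho_{1,0}=12\,\chi_{[1/4,\,1/3)},\quad
q_{2,0}=1,\quad \alpha_1=0,\quad \alpha_2=1.
\]
Consider $u=\chi_{[\tau,T]}$ with $1<\tau<2$. The initial mass on $I_1$ equals
$1$ and reaches the queue between times $2/3$ and $3/4$. The queue thus empties
at time $2$, and arrivals resume with rate $1$ at time $1+\tau$. The outflow of
the chain is $1$ on $(1,3)\cup(2+\tau,4)$ and $0$ elsewhere. Therefore
\begin{equation}\label{eq:exb}
J(u)=4-\tau .
\end{equation}

Let $\nu\ge2$, $N=2^\nu$, and start the method at $\tau=1+\Delta t$. Since $3$
does not divide $N$, the sampled initial mass on $I_1$ is
\[
M=12\,\Delta t\,\big(\lceil N/3\rceil-N/4\big)\ge1+4\Delta t .
\]
The Upwind step is an exact shift by one cell. While $q_2^n>0$, the Euler step is
$q_2^{n+1}=q_2^n+\Delta t\,(A^n-1)$, where $A^n$ is the numerical outflow of
$I_1$ during that step.%
\footnote{We read the flux \cite[(15)]{DMP} as a mean over one time step, as the
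Euler formula \cite[(13)]{DMP} requires.}
It follows that $q_2^n\ge1-t^n>0$ for $t^n<1$, while for $t^n\ge1$
\[
q_2^n=1+M-t^n+\max\{0,\,t^n-1-\tau\}\ \ge\ M-\tau\ \ge\ 3\Delta t>0 .
\]
So the numerical queue never empties, and (F1) and (F2) give $Y_1^\theta=0$. The
method stays at $\bar u=\chi_{[1+\Delta t,T]}$. For $\xi=-\Delta t$, however,
\eqref{eq:exb} gives
\[
\frac{\nabla_\xi J(\bar u)}{|\xi|}=1\qquad\text{for every }\nu\ge2 .
\]
Thus the normalized gradient at the limit need not tend to zero with the mesh,
even for fixed data and fixed step sizes.

\end{document}
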